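# The Entropy Cost of Ensembling Conformal Test Martingales

Claude

*Autonomous unpublished manuscript*

**Abstract.** A conformal test martingale (CTM) misses every shift that preserves the distribution of its conformity score, and ensembles of scores have been proposed as a remedy. We determine the worst-case cost of an ensemble in false alarms. Suppose that every two scores have a joint density. We show that, on IID data from a generic distribution, their CTMs can approximate any coupling of finitely valued test martingales. For a weighted average of CTMs, Ville's bound $1/c$ must therefore be replaced by exactly $\min\{1,\kappa(w)/c\}$. The constant $\kappa(w)$ equals $2$ for two equal weights and is asymptotic to the Shannon entropy of the weights. If that entropy is infinite, the average can be unbounded almost surely. For two continuously distributed scores, Ville's bound survives only if they are independent or monotonically related. For the likelihood ratios of a Gaussian mean shift and a Gaussian variance shift, the exact inflation on standard normal data is $1.573\ldots$

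## 1 Introduction

Conformal test martingales (CTMs) monitor a data stream for departures from exchangeability (Vovk et al., 2003, 2022). A conformity function $A$ turns the examples into p-values, and the CTM is the capital of a gambler who bets on them. On exchangeable data this capital ever reaches $c$ with probability at most $1/c$ (Ville, 1939).

Hallberg Szabadváry (2026a,b) showed that no CTM based on $A$ sees a shift within the class $[P]_A=\{Q:Q\circ A^{-1}=P\circ A^{-1}\}$, and suggested ensembles of targeted likelihood ratio scores as protection. An ensemble needs a rule for combining its members (see also Boström, 2025). The natural rule is to average them, as one averages e-values. However, each member is only guaranteed to be a martingale in the filtration of its own p-values.

Vovk et al. (2022, Section 9.3) observe that an average of CTMs need not be a test martingale. Choe and Ramdas (2026) restore validity by adjusting each process before averaging, and prove that adjustment is necessary for lifting arbitrary e-processes to finer filtrations. This does not settle the conformal case. There all the filtrations come from ranks of a single IID sample, and an average that is not a martingale might still obey Ville's inequality. To our knowledge, no lower bound on its false alarm probability beyond $1/c$ was known.

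**Contributions.** We show that the conformal structure generically gives no protection.

1. For any ensemble with pairwise score densities, we characterise the valid increasing alarm rules. This gives the exact cost of averaging, which is finite if and only if the weights have finite entropy (Section 3).
2. We classify the distributions under which two CTMs can always be averaged at no cost (Section 3).
3. We compute the exact cost for a location score and a scale score on Gaussian data (Section 4).

## 2 Background

An *ensemble* is a finite or countable family of at least two measurable functions $A_i\colon\mathbf Z\to\mathbb R$ on a standard Borel space. Under $\mathbb P_P$, the examples $z_1,z_2,\dots$ are IID with law $P$. We assume that every $P\circ A_i^{-1}$ is atomless. Member $i$ computes
$$p^i_n=\frac{|\{t<n:A_i(z_t)<A_i(z_n)\}|+\tau^i_n}{n},\qquad S^i_n=F_i(p^i_1,\dots,p^i_n).$$
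The $\tau^i_n$ are IID uniform on $[0,1]$ and independent of the data. Each $F_i$ is a *betting martingale*: it is non-negative, starts at $1$, and is a martingale when fed IID uniform inputs. Suprema over $F$ range over all choices of the $F_i$.

Let $\mathcal R^i_n$ be the $\sigma$-algebra generated by the relative order of $A_i(z_1),\dots,A_i(z_n)$. This order is encoded by the sequential ranks $\lceil tp^i_t\rceil$, $t\le n$. Hence every non-negative $(\mathcal R^i_n)$-martingale starting at $1$ is a CTM, which we call *rank-based*.

Throughout, $V=(V_i)$ denotes a *uniform coupling*: a family of uniform variables on $[0,1]$ with arbitrary dependence. The next observation is standard (Vovk and Wang, 2020; Choe and Ramdas, 2026).

**Proposition 1.** *For any CTMs there is a uniform coupling, on an extension of the probability space, such that $\sup_nS^i_n\le1/V_i$ almost surely for all $i$.*

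*Proof.* By Ville's inequality, $W_i=1/\sup_nS^i_n$ satisfies $\Pr(W_i\le u)\le u$. Its randomised probability integral transform $V_i$ is uniform and at most $W_i$. ∎

Proposition 1 appears wasteful. It ignores that the members read the same data, and it lets them all peak at the same moment. We will show that it is sharp under a mild condition.

**Definition 2 (Transversal ensemble).** The ensemble is *transversal at $P_0$* if, under $P_0$, each pair $(A_i,A_{i'})$ with $i\ne i'$ has a Lebesgue density on $\mathbb R^2$.

For example, the likelihood ratios of $\mathcal N(\theta_i,I_d)$ to $P_0=\mathcal N(0,I_d)$ are transversal whenever the $\theta_i$ are pairwise linearly independent. There can be infinitely many of them already for $d=2$.

**Definition 3 (Saturated distribution).** An *array* is a finitely valued family $(M^i_j)$, indexed by finitely many members $i$ and by $0\le j\le J$. Each row $M^i$ is a non-negative martingale in its own filtration, with $M^i_0=1$. The dependence between rows is arbitrary.

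We call $P$ *saturated* if for every array and every $\varepsilon>0$ there are rank-based CTMs and times $0=n_0<\dots<n_J$ such that the law of $(S^i_{n_j})$ under $\mathbb P_P$ is at Prokhorov distance less than $\varepsilon$ from that of $(M^i_j)$.

## 3 The Cost of an Ensemble

Full proofs for this section are in Appendix A.

**Theorem 4 (Saturation is generic).** *If the ensemble is transversal at $P_0$, the saturated distributions form a dense $G_\delta$ subset of $\{P:P\ll P_0\}$ in total variation.*

*Proof sketch.* As the sample grows, the ranks disclose the digits of one fixed example's score, with deep digits appearing much later than shallow ones. A CTM can bet on these digits one at a time. Deep digits of different scores are nearly independent, so a small contamination of $P_0$ can couple them in any prescribed way. ∎

**Theorem 5 (Valid alarm rules).** *Let $P$ be saturated. Take $k$ members, and let $G\subseteq[0,\infty)^k$ be relatively open and closed under increasing coordinates. Then*
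$$\sup_F\ \mathbb P_P\big(\exists n:(S^1_n,\dots,S^k_n)\in G\big)=\sup_V\ \Pr\big((1/V_1,\dots,1/V_k)\in G\big).$$

*Proof sketch.* Each row of an array waits for a random time and then climbs geometrically until it is ruined. The waiting times can be coupled so that all rows peak together, although each waiting time is independent of its own row's peak. ∎

Thus a rule is valid for all betting martingales exactly when it is valid for arbitrarily dependent p-values $1/\sup_nS^i_n$.

For positive weights summing to one, put
$$\bar S_n=\sum_iw_iS^i_n,\qquad H(w)=\sum_iw_i\ln\frac1{w_i},\qquad \kappa(w)=\sup_V\ \operatorname{ess\,inf}\sum_i\frac{w_i}{V_i}.$$

**Theorem 6 (Entropy cost of averaging).** *Let $P$ be saturated.*

*(a) For every $c>1$,*
$$\sup_F\ \mathbb P_P\Big(\sup_n\bar S_n\ge c\Big)=\min\Big\{1,\frac{\kappa(w)}c\Big\}.$$
*The upper bound holds under every exchangeable law.*

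*(b) $\kappa(w)$ is finite if and only if $H(w)$ is. Moreover, $\kappa(w)=H(w)+O(\ln H(w))$ as $H(w)\to\infty$, uniformly in $w$.*

*(c) If $H(w)=\infty$, there are betting martingales for which $\sup_n\bar S_n=\infty$ almost surely under $\mathbb P_P$, although $\mathbb E\bar S_n=1$ for every $n$.*

**Equal weights.** For two members $\kappa=2$: the coupling $V_2=1-V_1$ gives the lower bound, and the union bound gives the upper one. For $k\ge3$, Vovk and Wang (2020) prove that $\sup_V\Pr(k^{-1}\sum_i1/V_i\ge c)=a_k/c$ for $c>a_k$. Here
$$a_k=\frac{(y+k)^2}{k(y+1)},\qquad\text{where } y>0 \text{ solves } y^2=k\big((y+1)\ln(y+1)-y\big).$$
Hence $\kappa=a_k$. At the nominal 5% threshold $c=20$ we obtain:

| Members | 2 | 3 | 10 | 100 |
|---|---|---|---|---|
| $\kappa$ | 2 | 2.75 | 4.56 | 7.46 |
| Worst false alarm probability | 10% | 13.7% | 22.8% | 37.3% |

**Remark 7 (No blind spot, and no valid threshold).** Take the Gaussian likelihood ratios of Section 2 in the plane, with a dense set of directions. By the Cramér–Wold theorem, $\bigcap_i[P]_{A_i}=\{P\}$ for every $P$, so this ensemble has no blind spot. The weights $w_i\propto1/(i\ln^2(i+1))$ have infinite entropy. For suitable bets, the average then crosses every threshold almost surely, on IID data whose law is arbitrarily close to Gaussian.

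If the scores are independent, so are the CTMs, and their average is a martingale. The full cost can nevertheless be incurred without changing the law of any single score.

**Proposition 8 (The worst case lies in the blind spot).** *Let $A_1,\dots,A_k$ be independent under $P_0$. The values in Theorems 5 and 6(a) are also the suprema over $P\in\bigcap_i[P_0]_{A_i}$ and over a single betting martingale shared by all members.*

For two members we can describe all distributions at which averaging is free. Let $X$ and $Y$ be the probability integral transforms of $A_1$ and $A_2$ under $P$.

**Theorem 9 (Rigidity).** *Fix $P$ and $c>1$. The inequality $\mathbb P_P(\sup_n(S^1_n+S^2_n)/2\ge c)\le1/c$ holds for all betting martingales if and only if $X$ and $Y$ are independent, or $Y=X$ almost surely, or $Y=1-X$ almost surely.*

In particular, the inequality fails at every level for jointly Gaussian scores with any correlation other than $0$ or $\pm1$.

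## 4 Example: Gaussian location and scale scores

A substantial cost arises even without perturbing a textbook model. Let $P=\mathcal N(0,1)$, with targets $\mathcal N(1,1)$ and $\mathcal N(0,2)$. The likelihood ratio scores are
$$A_1(z)=e^{z-1/2},\qquad A_2(z)=2^{-1/2}e^{z^2/4}.$$
The first member ranks the $z_t$ and the second ranks the $|z_t|$. This pair is not transversal, and it has its own constant.

**Theorem 10.** *Let $x_*=3.146\ldots$ be the root of $x-\ln x=2$ in $(1,\infty)$. For every $c>1$,*
$$\sup_F\ \mathbb P_P\Big(\sup_n\frac{S^1_n+S^2_n}2\ge c\Big)=\min\Big\{1,\frac{x_*}{2c}\Big\}.$$

The proof is in Appendix B. The scale member knows the rank of one modulus among $b$ moduli as soon as it has seen them. The location member needs about $b^2$ examples to learn that rank. The scale member can therefore foresee how high the location member will climb, and stake exactly what is missing for an alarm.

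## 5 Discussion

An ensemble shrinks the blind spot to $\bigcap_i[P]_{A_i}$. For transversal scores, averaging its evidence requires raising the threshold by the factor $\kappa(w)$.

**Ensemble design.** The threshold $\kappa(w)/\alpha$ has level $\alpha$, and no smaller one does for all bets. Changing the filtration cannot help. For any $\beta>1/\kappa(w)$, Theorem 6(a) gives CTMs such that no e-process, in any filtration, dominates $\beta\bar S$, since such a process would obey Ville's inequality. The Bonferroni rule $\max_iw_iS^i_n\ge1/\alpha$ remains valid. For two equally weighted members it alarms whenever the correctly calibrated average does.

**Adversarial implications.** By Proposition 8, a blind spot can be used to cause alarms as well as to evade them. Every member behaves exactly as under $P_0$, while the ensemble's error rate rises.

**Limitations.** Our betting martingales are purpose-built and act over very long horizons. The results identify the best guarantee that holds for arbitrary bets. They do not show that an ensemble of Simple Jumper or Sleeper/Stayer martingales incurs the same cost.

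## References

- H. Boström (2025). Testing exchangeability for multiple sequences of p-values. *COPA*.
- Y. J. Choe and A. Ramdas (2026). Combining evidence across filtrations. *J. R. Stat. Soc. B*. arXiv:2402.09698.
- J. Hallberg Szabadváry (2026a). Conformal blindness: a note on $A$-cryptic change-points. arXiv:2601.01147.
- J. Hallberg Szabadváry (2026b). Information-geometric blind spots of conformal test martingales. arXiv:2610.23131.
- S. Jacka and J. Warren (2007). Random orderings of the integers and card shuffling. *Stochastic Process. Appl.* 117.
- E. M. Stein and N. J. Weiss (1969). On the convergence of Poisson integrals. *Trans. Amer. Math. Soc.* 140.
- V. A. Vatutin and V. G. Mikhailov (1982). Limit theorems for the number of empty cells in an equiprobable scheme for group allocation of particles. *Theory Probab. Appl.* 27.
- J. Ville (1939). *Étude critique de la notion de collectif*. Gauthier-Villars.
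- V. Vovk, I. Nouretdinov and A. Gammerman (2003). Testing exchangeability on-line. *ICML*.
- V. Vovk, A. Gammerman and G. Shafer (2022). *Algorithmic Learning in a Random World*, 2nd ed. Springer.
- V. Vovk and R. Wang (2020). Combining p-values via averaging. *Biometrika* 107.

## Appendix A: Proofs

Write $\|\mu-\nu\|=\sup_E|\mu(E)-\nu(E)|$. A finitely valued variable $X$ with reference law $\lambda$ is *$\delta$-hidden from $Y$* if
$$\|\mathcal L(Y,X)-\mathcal L(Y)\otimes\lambda\|\le\delta.$$
This persists if $Y$ is replaced by a function of $Y$, or is extended by variables independent of $(Y,X)$. Changing the law of $(Y,X)$ by $\varepsilon$ increases $\delta$ by at most $2\varepsilon$.

The first lemma turns a schedule of disclosures into a CTM.

**Lemma 11 (Scheduled disclosure).** *Let $\lambda=\lambda_1\otimes\dots\otimes\lambda_J$ be a law on a finite product set. Let $f\ge0$ have $\lambda$-mean one, and let $f_j$ be $f$ averaged over the coordinates after $j$. Let $(\mathcal R_n)$ be the rank filtration of one member, and let $n_0<\dots<n_J$. Suppose that for each $j\ge1$:*

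- *(K) $X_j$ equals an $\mathcal R_{n_j}$-measurable variable with probability at least $1-\delta$;*
- *(H) $X_j$, with reference law $\lambda_j$, is $\delta$-hidden from $\mathcal R_{n_{j-1}}$.*

*Then, for small $\delta$, the rank-based CTM $S_n=\mathbb E[f(X)\mid\mathcal R_n]/\mathbb Ef(X)$ satisfies $\mathbb E|S_{n_j}-f_j(X)|=O(\delta)$ for all $j$. The constant depends only on $J$ and $\max f$.*

*Proof.* Replace $X_1,\dots,X_{j-1}$ by their measurable versions from (K), apply (H), and undo the replacement. This gives
$$\mathbb E\big|\mathbb E[f_j(X)\mid\mathcal R_{n_{j-1}}]-f_{j-1}(X)\big|\le(2J+1)\delta\max f.$$
By (K), also $\mathbb E|\mathbb E[f(X)\mid\mathcal R_{n_J}]-f(X)|\le2J\delta\max f$. The tower property and backward induction yield $\mathbb E|\mathbb E[f(X)\mid\mathcal R_{n_j}]-f_j(X)|=O(\delta)$. The case $j=0$ gives $\mathbb Ef(X)=1+O(\delta)$. ∎

**Lemma 12 (Deep digits).** *Let $\phi$ be a 1-periodic step function whose law on a period is $\lambda$. Suppose $(Y,\alpha)$ has a density $g$ with respect to $\mu\otimes\mathrm{Leb}$, where $\mu$ is $\sigma$-finite. For every $\eta>0$, the variable $\phi(b\alpha)$ is $\eta$-hidden from $Y$ for all large $b$.*

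*Proof.* The distance in question is
$$\frac12\sum_x\int\Big|\int g(y,a)\big(\mathbf 1\{\phi(ba)=x\}-\lambda(x)\big)\,da\Big|\,d\mu(y).$$
The inner integral tends to zero by Fejér's form of the Riemann–Lebesgue lemma. It is bounded by $\int g(y,a)\,da$, so dominated convergence applies. ∎

### Proof of Theorem 4

For an array $M$ and $\varepsilon>0$, let $O(M,\varepsilon)$ be the set of $P\ll P_0$ that admit the approximation in Definition 3. It is open, because the approximation involves finitely many examples. The laws of arrays have a countable dense subset, so the saturated distributions are a countable intersection of such sets.

By Baire's theorem it suffices to prove that $O(M,\varepsilon)$ is dense. Transversality passes to every $P\ll P_0$, so we need only approximate $P_0$ itself. Fix $\gamma\in(0,1)$ and a small $\delta>0$. We may assume that $M$ has rows $1,\dots,k$ with $k\ge2$.

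**Step 1: innovations.** Let $\lambda^i_j$ be the law of a random table that assigns to each possible history $(M^i_0,\dots,M^i_{j-1})$ an independent draw from the conditional law of $M^i_j$. Under $\lambda^i=\bigotimes_j\lambda^i_j$, reading the tables in turn generates row $i$. Call its final value $f^i$. By the martingale property, its value at time $j$ is $f^i_j$.

Draw $M$, and then draw the tables of each row conditionally on that row. This gives a coupling $\pi$ of $\lambda^1,\dots,\lambda^k$ under which $(f^i_j)$ has the law of $M$. On the support of $\lambda=\bigotimes_i\lambda^i$, put $\rho=\pi/\lambda$ and $R=\max\rho$. Writing $-i$ for the rows other than $i$, we have
$$\sum_{x^{-i}}\lambda^{-i}(x^{-i})\,\rho(x^i,x^{-i})=1\quad\text{for all }i\text{ and }x^i.\tag{1}$$

**Step 2: a marker.** Choose $L$ with $(1-\gamma)^L\le\delta$. Pick a point in the support of $(A_1,\dots,A_k)$ under $P_0$. Take bounded open intervals $B_i$ around its coordinates with $P_0(A_i\in B_i)\le\delta/(kL)$. The event that $A_i\in B_i$ for all $i$ has probability $q>0$. Let $Q_0$ be $P_0$ conditioned on this event, and note that the ensemble is transversal at $Q_0$. Put $D=1+2R/q$ and $\eta=\delta/(2RkJ)$.

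**Step 3: the scales.** Let $\phi^i_j$ be a 1-periodic step function with law $\lambda^i_j$. The *digits* are $\xi^i_j=\phi^i_j(b^i_jA_i)$, with reference laws $\lambda^i_j$. Starting from $n_0=0$, make the following choices for $j=1,\dots,J$ in turn.

- (i) Choose $h_j>0$ so that every interval of length $h_j$ has mass at most $\delta/(D(n_{j-1}^2+1))$ under each $P_0\circ A_i^{-1}$.
- (ii) For $i=1,\dots,k$, choose $b^i_j$ by Lemma 12 so that two conditions hold under $Q_0$. First, $\xi^i_j$ is $\eta$-hidden from $\lfloor A_i/h_j\rfloor$. Second, for each $i'\ne i$, it is $\eta$-hidden from the tuple consisting of $A_{i'}$ and all digits chosen earlier. Transversality supplies the required densities.
- (iii) The *cuts* of row $i$ are the endpoints of $B_i$ and the jumps of $a\mapsto\phi^i_j(b^i_ja)$ in $B_i$. Let $N_j$ bound their number for all $i$. Choose $n_j>\max\{n_{j-1},L\}$ with $L(2N_jn_j^{-1/4}+n_j^{-1/2})\le\delta$.

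**Step 4: the distribution.** Define
$$dQ=\frac{\rho(\xi)}{\mathbb E_{Q_0}\rho(\xi)}\,dQ_0,\qquad P=(1-\gamma)P_0+\gamma Q.$$
Telescoping (ii) over the digits outside row $i$ shows that $\xi^{-i}$ is $kJ\eta$-hidden from $A_i$ under $Q_0$. Since $\xi^i$ is a function of $A_i$, (1) gives, for every Borel set $E$,
$$\big|\mathbb E_{Q_0}[\mathbf 1\{A_i\in E\}\rho(\xi)]-Q_0(A_i\in E)\big|\le RkJ\eta=\delta/2.$$
So the normaliser is within $\delta/2$ of one. It follows that $dP/dP_0\le D$ and $\|Q\circ A_i^{-1}-Q_0\circ A_i^{-1}\|\le\delta$. Hence
$$\xi^i_j\text{ is }3\delta\text{-hidden from }\lfloor A_i/h_j\rfloor\text{ under }Q.\tag{2}$$
Telescoping over all digits shows that the law of $\xi$ under $Q_0$ is within $kJ\eta$ of $\lambda$. Its law under $Q$ is therefore within $\delta$ of $\pi$.

**Step 5: disclosure.** Generate each $z_t$ from $Q$ with probability $\gamma$ and from $P_0$ otherwise. Let $t_*$ be the first index drawn from $Q$, and put $X^i_j=\xi^i_j(z_{t_*})$. The example $z_{t_*}$ has law $Q$ and is independent of $(t_*,(z_t)_{t\ne t_*})$.

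We first check (K). Outside an event of probability $2\delta$, we have $t_*\le L$, and $t_*$ is the first $t$ with $A_i(z_t)\in B_i$. Then $X^i_j$ is determined by the positions of the first $L$ scores relative to the cuts.

Let $\Psi$ be the distribution function of $A_i$ under $P$, and let $U_t=\Psi(A_i(z_t))$. Let $\hat U_t$ be the rank of $U_t$ among the first $n_j$ values, divided by $n_j+1$. The variance of uniform order statistics gives $\mathbb E(U_t-\hat U_t)^2\le1/n_j$.

By Chebyshev's inequality and (iii), the following holds with probability at least $1-\delta$. For all $t\le L$, we have $|U_t-\hat U_t|<n_j^{-1/4}$, and $U_t$ is farther than $n_j^{-1/4}$ from the $\Psi$-image of every cut. On this event the ranks determine the required positions. So (K) holds with $3\delta$.

We now check (H). By (2), $X^i_j$ is $3\delta$-hidden from
$$Y=\big(t_*,\ (z_t)_{t\ne t_*},\ \lfloor A_i(z_{t_*})/h_j\rfloor\big).$$
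The order of the first $n_{j-1}$ scores can be read from $Y$ unless two of them share a cell of the grid $h_j\mathbb Z$. By (i) and $dP/dP_0\le D$, this has probability at most $\delta$. So (H) holds with $5\delta$.

Lemma 11 now gives CTMs with $\mathbb E|S^i_{n_j}-f^i_j(X^i)|=O(\delta)$, where the constant depends only on $M$. The law of $X$ is within $\delta$ of $\pi$. Thus $P\in O(M,\varepsilon)$ for small $\delta$, while $\|P-P_0\|\le\gamma$. ∎

### Proof of Theorem 5

Proposition 1 gives the upper bound. For the lower bound, fix a uniform coupling $V$ and an integer $s\ge2$. Put
$$r=1+1/s,\qquad \ell_i=\min\{s^2,\lfloor\log_r(1/V_i)\rfloor\}.$$
Then $\Pr(\ell_i\ge a)=r^{-a}$ for integers $0\le a\le s^2$.

Let $\Theta$ be uniform on $\{0,\dots,s^3-1\}$ and independent of $V$. Set $O_i=(\Theta-\ell_i)\bmod s^3$, which is uniform and independent of $\ell_i$. For $0\le j\le s^3$ define
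$$M^i_j=r^{a}\,\mathbf 1\{\ell_i\ge a\},\qquad a=\min\{s^2,(j-O_i)_+\}.\tag{3}$$
Given $O_i$, row $i$ is a martingale starting at $1$. It is therefore also a martingale in its own filtration, and (3) is an array.

If $\Theta\ge s^2$, then $M^i_\Theta=r^{\ell_i}$ for all $i$ simultaneously. The set of paths that visit $G$ is open. Saturation and the portmanteau theorem thus bound the supremum over $F$ from below by
$$(1-1/s)\Pr\big((r^{\ell_i})_i\in G\big).$$
As $s\to\infty$, $r^{\ell_i}\to1/V_i$ almost surely. Since $G$ is open, Fatou's lemma completes the proof. ∎

### Proof of Theorem 6

Write $\Sigma(V)=\sum_iw_i/V_i$.

(a) Suppose $\Pr(\Sigma(V)\ge c)=q>0$. Conditionally on this event, $V_i/q\le u$ has probability at most $u$. As in Proposition 1, there are conditionally uniform variables $V'_i\le V_i/q$. They satisfy $\Sigma(V')\ge qc$ almost surely under the conditional law. Hence
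$$\Pr(\Sigma(V)\ge c)\le\kappa(w)/c\quad\text{for every }V\text{ and }c>0.\tag{4}$$
Together with Proposition 1, which uses only Ville's inequality for each member, this proves the upper bound.

Conversely, take $0<x<\kappa(w)$, a coupling with $\Sigma(V')\ge x$ almost surely, and $0<q<\min\{1,x/c\}$. Using one independent coin, set all $V_i=qV_i'$ with probability $q$, and all $V_i=q+(1-q)V'_i$ otherwise. This is a uniform coupling with $\Pr(\Sigma(V)>c)\ge q$. Apply Theorem 5 to $G=\{\sum_{i\le k}w_is_i>c\}$, and let $k\to\infty$ if the ensemble is infinite.

(b) For $x\ge w_i$,
$$\mathbb E\min\{w_i/V_i,x\}=w_i\big(1+\ln(x/w_i)\big).$$
If $\Sigma(V)\ge x\ge1$ almost surely, then $\sum_i\min\{w_i/V_i,x\}\ge x$. Taking expectations gives $x\le1+\ln x+H(w)$. This is the truncation argument of Stein and Weiss (1969) for sums of weak-$L^1$ functions. Since $\ln x\le x/2$, we obtain
$$\kappa(w)\le H(w)+1+\ln(2+2H(w)).$$

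For the lower bound, take independent $V_i$ and put $Y_i=\min\{w_i/V_i,1\}$. Then $\mathbb EY_i>w_i\ln(1/w_i)$ and $\mathbb EY_i^2\le2w_i$. For a finite set $I$ of members, let $H_I=\sum_{i\in I}w_i\ln(1/w_i)$. Chernoff's bound, with $e^{-y}\le1-y+y^2/2$ for $y\ge0$, gives
$$\Pr\Big(\sum_{i\in I}\frac{w_i}{V_i}>H_I-t\Big)\ge1-e^{-t^2/4}\qquad(t>0).\tag{5}$$
By (4), $\kappa(w)\ge(H_I-t)(1-e^{-t^2/4})$. Let $I$ exhaust the ensemble. If $H(w)=\infty$, then $\kappa(w)=\infty$. If $1<H(w)<\infty$, the choice $t=2\sqrt{\ln H(w)}$ gives $\kappa(w)\ge H(w)-t-1$.

(c) Choose disjoint finite sets $I_1,I_2,\dots$ with $H_{I_t}\ge2t$. By (5) and Theorem 5, the members of $I_t$ have CTMs such that
$$\mathbb P_P\Big(\sup_n\sum_{i\in I_t}w_iS^i_n>t\Big)\ge1-2e^{-t^2/4}.$$
Use these CTMs for all $t$ at once, and keep any other member constant. Then $\mathbb P_P(\sup_n\bar S_n>t)\to1$ as $t\to\infty$, so the supremum is infinite almost surely. ∎

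### Proof of Proposition 8

The upper bounds are unchanged, so it suffices to approximate the arrays (3). Their rows have a common law with rational probabilities. We can therefore use the same $f$ and $\phi_j$ in every row. For some integer $d\ge2$, each $\phi_j$ can be taken constant on the intervals $[a/d,(a+1)/d)$.

Replace each $A_i$ by its probability integral transform under $P_0$, which almost surely preserves ranks. Repeat the construction of Theorem 4 with $\gamma=L=1$, $B_i=(0,1)$ and $Q_0=P_0$. No marker is needed, because $t_*=1$. Take $b^i_j=b_j$ to be increasing powers of $d$.

Under $P_0$ the digits are now exactly independent, and $\xi^{-i}$ is independent of $A_i$. By (1), $\mathbb E_{P_0}[\rho(\xi)\mid A_i]=1$, so $P\in[P_0]_{A_i}$ for every $i$. The transformed scores remain uniform under $P$. The CTM of Lemma 11 is therefore the same function of the ranks for every member. ∎

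### Proof of Theorem 9

In the three listed cases, each member's p-values add to the other's filtration only independent information. For independent scores this is the whole p-value sequence, and for monotonically related scores it is the tie-breakers. Both CTMs are then martingales in the joint filtration, and Ville's inequality applies.

For the converse, let $(X_t,Y_t)$ be the transformed scores of $z_t$. We first show that the inequality implies the following property.

> $(*)$ For every $m$ and $E\in\mathcal R^2_m$, the variable $\Pr(E\mid X_1,\dots,X_m)$ is almost surely equal to an $\mathcal R^1_m$-measurable one. The same holds with the members exchanged.

**Step 1: failure of $(*)$ violates the inequality.** Suppose $g=\Pr(E\mid X_1,\dots,X_m)$ violates $(*)$, and put $g_t=\mathbb E[g\mid\mathcal R^1_t]$. Each $X_i$ is the limit of its normalised ranks, so $g_t\to g$. Therefore
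$$\mathbb E[(g_t-g_m)\mathbf 1_E]\to\mathbb E(g-g_m)^2>0.$$
Fix $n>m$ with $\Delta=\mathbb E[(g_n-g_m)\mathbf 1_E]>0$.

The tie-breaker $\tau^i_t$ is a function of $p^i_t$, so member $i$ may bet on it. Put $\varepsilon=1/(2c)$ and
$$\Gamma_1=\{\tau^1_1\le\varepsilon\},\qquad\Gamma_2=E\cap\{\tau^2_1\le\varepsilon\},\qquad\Gamma=\Gamma_1\cap\Gamma_2.$$
Let $S^i_m$ equal $c$ on $\Gamma_i$. Off $\Gamma_i$, let it equal the constant in $(0,1)$ that makes its mean one. Define earlier values by conditional expectation in the member's own filtration. For $m\le t\le n$, put
$$S^2_t=S^2_m,\qquad S^1_t=S^1_m+\tfrac{c-1}2\,\mathbf 1_{\Gamma_1}(g_m-g_t).$$
On $\Gamma$, the average $\bar S$ equals $c$ at time $m$. Off $\Gamma$ we have $\bar S_n<c$, and
$$\mathbb E[\bar S_n\mathbf 1_{\Gamma^c}]=1-c\Pr(\Gamma)+\Delta',\qquad\Delta'=\tfrac{c-1}4\varepsilon^2\Delta>0.$$

After time $n$, multiply $S^i$ at each step by $1+\eta$ if $\tau^i_t>1/2$, and by $1-\eta$ otherwise. From time $n$ on, $\bar S$ is a martingale in the joint filtration. It tends to zero and overshoots $c$ by at most a factor $1+\eta$. Optional stopping gives
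$$\mathbb P_P\Big(\sup_t\bar S_t\ge c\Big)\ge\Pr(\Gamma)+\frac{1-c\Pr(\Gamma)+\Delta'}{c(1+\eta)}.$$
This exceeds $1/c$ for small $\eta$.

**Step 2: solving $(*)$.** Related invariance conditions occur in the study of riffle shuffles (Jacka and Warren, 2007). We argue directly.

Let $\theta=\Pr((X_1-X_2)(Y_1-Y_2)>0)$. If $\theta\in\{0,1\}$, the two orders are almost surely opposite or equal, so $Y=1-X$ or $Y=X$. Assume $0<\theta<1$. By $(*)$,
$$\Pr(Y_1<Y_2\mid X_1,X_2)=\theta\quad\text{on }\{X_1<X_2\}.\tag{6}$$

The event $\{\max_{t\le m}Y_t\le y\}$ is independent of $\mathcal R^2_m$. By the exchanged form of $(*)$, it is independent of $\mathcal R^1_m\vee\mathcal R^2_m$. Conditioning $P$ on $Y\le y$ therefore preserves the joint law of the two orders, for every $m$. This conditioning also preserves the copula, which is the law of the limiting normalised ranks. Hence (6) holds for the conditioned distribution too.

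Let $C$ be the distribution function of $(X,Y)$. Fix $x\in(0,1)$, and put $a(y)=C(x,y)$ and $b(y)=y-C(x,y)$. Both functions are non-decreasing and Lipschitz. The conditioned form of (6) gives
$$\int_0^ya\,db=\Pr(X_1\le x<X_2,\ Y_1<Y_2\le y)=\theta\,a(y)b(y).$$
Differentiating, $(1-\theta)ab'=\theta a'b$ almost everywhere.

Put $\beta=\theta/(1-\theta)$. Then $b/a^\beta$ is constant on the interval $(y_0,1]$ where $ab>0$. At $y_0$ one of $a,b$ vanishes, hence both do, and $y_0=a(y_0)+b(y_0)=0$. Evaluating the constant at $y=1$, and then exchanging the members, gives
$$\frac{y-C}{1-x}=\Big(\frac Cx\Big)^\beta,\qquad\frac{x-C}{1-y}=\Big(\frac Cy\Big)^\beta\qquad(0<x,y<1).$$

Let $y\to0$ with $x$ fixed. The second equation gives $C/y\to x^{1/\beta}\in(0,1)$. The two sides of the first equation then have exact orders $y$ and $y^\beta$. Thus $\beta=1$, and the first equation becomes $C=xy$. ∎

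## Appendix B: The Exact Gaussian Constant

We prove Theorem 10. Let $\psi(x)=x-1-\ln x$ for $x\ge1$, and $\psi(x)=0$ otherwise. Then
$$\int_0^q(2c-1/u)_+\,du=\psi(2cq),\qquad\psi(x_*)=1.$$

**Upper bound.** The signs of the examples and the tie-breakers $\tau^1_t$ are independent of the sequence $(p^2_t)$. So $S^2$ remains a martingale when they are added to its filtration. Signs and the order of the moduli determine the order of the examples, so $S^1$ is adapted to this enlarged filtration.

For $1<c'<c$, let $\sigma$ be the first time that $S^1_n+S^2_n\ge2c'$, and let $q=\Pr(\sigma<\infty)$. Optional stopping and Proposition 1 give
$$1\ge\mathbb E[S^2_\sigma;\sigma<\infty]\ge\mathbb E[(2c'-1/V_1)_+;\sigma<\infty]\ge\psi(2c'q).$$
The last step holds because the integrand is non-decreasing in the uniform variable $V_1$. Thus $q\le x_*/(2c')$. Now let $c'\uparrow c$.

**The digits.** Fix integers $s\ge2$ and $J$, and let $N\to\infty$. Put $n_j=N^{4J+4j}$ for $0\le j\le J$, and $b_j=sN^{2J+2j-1}$ for $1\le j\le J$. Then
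$$\sqrt{n_{j-1}}=o(b_j),\qquad b_j=o(\sqrt{n_j}),\qquad\sum_jb_j=o(n_0).$$
Choose disjoint blocks of sizes $b_1,\dots,b_J$ among the first $n_0$ indices, and call the first example of each block its *anchor*. Let $X_j$ be the rank of the anchor's modulus within block $j$, reduced modulo $s$.

The $X_j$ are IID uniform on $\mathbb Z/s\mathbb Z$ and are $\mathcal R^2_{n_0}$-measurable. We show that they satisfy (K) and (H) for the first member, with $\delta\to0$.

*Condition (K).* Let $U_t=\Phi(z_t)$, where $\Phi$ is the standard normal distribution function. The moduli are ordered as the values $|U_t-1/2|$. At time $n_j$, the normalised ranks of the $z_t$ estimate all the $U_t$ uniformly to within $O_P(n_j^{-1/2})$, by the Dvoretzky–Kiefer–Wolfowitz inequality. The probability that another value $|U_t-1/2|$ in block $j$ lies within $\varepsilon$ of the anchor's is at most $4b_j\varepsilon$. Since $b_j=o(\sqrt{n_j})$, the ranks recover $X_j$ with probability tending to one.

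*Condition (H).* Write $n=n_{j-1}$ and $b=b_j$. Let $\mathcal H\supseteq\mathcal R^1_n$ be generated by the signs of $z_1,\dots,z_n$ and the orders within the two sign classes. Given the signs, the order of the moduli consists of three independent uniform parts: the two within-class orders and their interleaving.

Resample the interleaving independently, and let $X_j'$ be the resulting digit. For an $s$-th root of unity $\omega\ne1$,
$$\mathbb E\big|\mathbb E[\omega^{X_j}\mid\mathcal H]\big|^2=\mathbb E\,\omega^{X_j-X_j'}.$$
By Fourier inversion on $\mathbb Z/s\mathbb Z$, it suffices to show that this tends to zero.

Let the sign class opposite to the anchor have $n'$ elements, of which $b'$ lie in block $j$. Then $n'/n\to1/2$ and $b'/b\to1/2$ in probability. Let $K$ and $K'$ count the elements of this class that precede the anchor in the two interleavings, and put $D=|K-K'|$.

Condition on the signs, both interleavings, and the order within the anchor's class. The order within the opposite class is still uniform. Hence $X_j-X_j'\equiv\pm Y\pmod s$, where the sign is fixed by the conditioning and $Y$ is hypergeometric with variance
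$$v=D\,\frac{b'}{n'}\Big(1-\frac{b'}{n'}\Big)\frac{n'-D}{n'-1}.$$

We claim that $v\to\infty$ in probability. Let $W=2\Phi(|z_{\mathrm{anchor}}|)-1$, which is uniform. Given the signs, the moduli in the anchor's class and $K'$, the count $K$ is binomial with parameters $n'$ and $W$. Its largest atom is $O_P(n^{-1/2})$. Since $n/b=o(\sqrt n)$, it follows that $Db/n\to\infty$ in probability.

Both $K/n'$ and $K'/n'$ differ by $o_P(1)$ from the anchor's normalised rank in its own class. So $D=o_P(n)$. As $b=o(n)$, the claim follows.

A hypergeometric variable has the law of a sum of independent Bernoulli variables (Vatutin and Mikhailov, 1982). We also have $|1-p+p\omega|^2=1-2p(1-p)(1-\operatorname{Re}\omega)$. The conditional expectation of $\omega^{\pm Y}$ therefore has modulus at most $\exp(-(1-\operatorname{Re}\omega)v)$. Bounded convergence proves (H).

**The bets.** Fix $0<q<\min\{1,x_*/(2c)\}$, and choose $c'>c$ with $2c'q<x_*$. Take $J=s^2$ and $r=s/(s-1)$. Let $\ell$ be the number of consecutive non-zero digits at the start of $X_1,\dots,X_J$. Then $\Pr(\ell\ge j)=r^{-j}$ for $j\le J$, so $r^{-\ell}$ converges in law to a uniform variable as $s\to\infty$. Define
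$$g=(2c'-r^\ell)_+\,\mathbf 1\{r^{-\ell}\le q\}.$$
We have $\mathbb Eg\to\psi(2c'q)<1$. Fix $s$ large enough that $\mathbb Eg\le1$.

Let $S^2_n=\mathbb E[g\mid\mathcal R^2_n]+1-\mathbb Eg$. This is a CTM with $S^2_n\ge g$ for all $n\ge n_0$. Let $S^1$ be the CTM of Lemma 11 for $f=r^J\mathbf 1\{\ell=J\}$, for which $f_j=r^j\mathbf 1\{\ell\ge j\}$.

As $N\to\infty$, Lemma 11 gives $S^1_{n_\ell}-r^\ell\to0$ in probability. On the event $\{r^{-\ell}\le q\}$ we therefore have
$$S^1_{n_\ell}+S^2_{n_\ell}\ge2c'-o_P(1).$$
Since $c'>c$, the supremum of the alarm probability is at least $\Pr(r^{-\ell}\le q)$, which tends to $q$ as $s\to\infty$. Letting $q\uparrow\min\{1,x_*/(2c)\}$ completes the proof. ∎
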